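# A Short Proof of the Error Bound for Golden Angle Linogram Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golden Angle Linogram Evaluation (GALE) approximates the Discrete-Time Fourier Transform of an image along linogram rays by a short sum with Kaiser–Bessel weights. Helou, Zibetti, Axel, Block, Regatte and Herman bounded its error for truncation parameters $1<S\le15$, using an estimate of Fourmont for the tail of a conditionally convergent series. We give a self-contained proof in which that series never appears. The residue theorem is applied once, on an ellipse with foci $\pm S$, where the main term is an elementary integral and the remainder can be bounded directly. Under the original assumptions on the other parameters, the argument gives the same bound, with the same constant $29.5$, for every real $S\ge1$.

## 1. Introduction

Throughout, $\imath$ is the imaginary unit and $\boldsymbol x\in\mathbb C^{mn}$ is an $m\times n$ image, with $\|\boldsymbol x\|_1:=\sum_{i,j}|x_{i,j}|$. Its Discrete-Time Fourier Transform (DTFT) is

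$$
\mathcal D[\boldsymbol x](\xi,\upsilon):=\sum_{i=0}^{m-1}\sum_{j=0}^{n-1}x_{i,j}e^{-\imath(j\xi+i\upsilon)},\qquad(\xi,\upsilon)\in\mathbb R^2.
$$

The GALE method of Helou et al. [1] evaluates this function approximately at points where rays through the origin meet concentric squares. The main theoretical result about the method, [1, Theorem 2], is an explicit bound for the error. We give a new proof of that result, with the following features:

- Its only tool beyond calculus is the residue theorem.
- It uses no Fourier inversion, Poisson summation, or estimate for an oscillatory series.
- It does not need the restriction $S\le15$ on the truncation parameter.

The rest of this introduction recalls the method and discusses earlier analyses. Section 2 contains the proof and Section 3 concludes. The appendix verifies the classical formula for the weights.

### 1.1. The GALE Approximation

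Fix integers $M$, $N_L$, $I$ and real numbers $\theta$, $\sigma$, $\varepsilon$ such that

$$
M\ge m,\quad N_L\ge2n,\quad |I|\le \frac M2,\quad \theta\in\Big[\frac\pi4,\frac{3\pi}4\Big),\quad (n-1)|\sigma|<\pi,\quad 0<\varepsilon<1. \tag{1}
$$

With $\upsilon_I:=2\pi I/M-\sigma$, the quantities used in [1] are

$$
\eta:=\frac{N_L\cot\theta}{4},\qquad t_j^I:=\frac{4j\upsilon_I}{N_L},\qquad \varpi_I:=\frac{2(n-1)\upsilon_I}{N_L},\qquad \tau_I:=\pi+\varepsilon(\pi-|\varpi_I|),
$$

and $X_{I,j}:=\sum_{i=0}^{m-1}x_{i,j}e^{-\imath i\upsilon_I}$. The value to be computed is

$$
\mathcal D[\boldsymbol x](\upsilon_I\cot\theta,\upsilon_I)=\sum_{j=0}^{n-1}X_{I,j}e^{-\imath\eta t_j^I}. \tag{2}
$$

Let $\mathcal I_0(z):=\sum_{k\ge0}(z^2/4)^k/(k!)^2$ be the modified Bessel function of order zero. For a truncation parameter $S$, the Kaiser–Bessel window [2] is

$$
W_I(t):=\frac{\mathcal I_0\big(S\sqrt{\tau_I^2-t^2}\big)}{\mathcal I_0(S\tau_I)}\quad\text{for }|t|\le\tau_I,
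$$

extended by zero. Its Fourier transform is $\hat W_I=2g_{S,\tau_I}/\mathcal I_0(S\tau_I)$ (see the appendix), where $g_{S,\tau}$ is the entire function

$$
g_{S,\tau}(z):=\frac{\sin\big(\tau\sqrt{z^2-S^2}\big)}{\sqrt{z^2-S^2}}=\sum_{p\ge0}\frac{\tau^{2p+1}(S^2-z^2)^p}{(2p+1)!}. \tag{3}
$$

In place of (2), GALE returns

$$
D_{I,N_L,S}(\theta):=\frac1{2\pi}\sum_{J\in\mathbb Z,\ |J-\eta|\le S}\frac{\hat W_I(\eta-J)}{e^{\imath(\eta-J)\varpi_I}}\sum_{j=0}^{n-1}\frac{X_{I,j}\,e^{-\imath Jt_j^I}}{W_I(t_j^I-\varpi_I)}. \tag{4}
$$

### 1.2. Earlier Error Analyses

The proof in [1] rests on two results of Fourmont. By [3, Proposition 1], formula (4) becomes exact when $J$ runs over all integers. The omitted terms are then bounded, for $1<S\le15$, by quoting [4, Corollar 2.5.12]. This second step contains the difficulty: the terms decay only like $1/|J|$, so cancellation must be exploited uniformly in the parameters. Barnett, Magland and af Klinteberg [5, Section 1.1] call this analysis subtle and refer to pages 30–38 of [4] for it. Our account of [4] is based on [1, 5, 6].

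Later treatments of related sums subtract a sinc function and estimate the resulting series separately. Barnett [6] does this for the "exponential of semicircle" window, adapting an idea of Fourmont, and obtains an asymptotic bound. Potts and Tasche [7] do it for the Kaiser–Bessel window. In our notation, their Lemma 4.1 reads $|g_{S,\tau}(\ell)-\sin(\tau\ell)/\ell|\le2\tau S^2/\ell^2$ for $|\ell|\ge S$. Summing this majorant over the omitted terms gives about $4\tau S$, so it does not recover the constant of [1].

Our argument combines known devices. Writing a sum as a contour integral is classical [8], and has been applied to sampling series with Gaussian windows [9, 10]. Barnett [6, Section 3] observed that the modulus of $\exp(\beta\sqrt{1-z^2}+\imath\xi z)$ has a simple form in elliptic coordinates, and used this to find saddle point contours for a Fourier integral. Here we apply the same property to the finite sum itself, with an ellipse as the contour. We are not aware of an earlier proof of the bound along these lines.

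## 2. Mathematical Foundations

We need one fact about $\mathcal I_0$. For $a,b\in\mathbb C$, multiplying two exponential series and keeping the constant term gives

$$
\frac1{2\pi}\int_0^{2\pi}\exp\big(ae^{\imath\phi}+be^{-\imath\phi}\big)\,\mathrm d\phi=\sum_{k\ge0}\frac{(ab)^k}{(k!)^2}=\mathcal I_0\big(2\sqrt{ab}\big). \tag{5}
$$

The choice $a=b=\imath r/2$ shows that $|\mathcal I_0(\imath r)|\le1$ for real $r$.

The following estimate replaces both of the results quoted from Fourmont.

**Theorem 1.** *Let $S\ge1$, $\tau>0$ and $t,\eta\in\mathbb R$, with $|t|\le\tau\le2\pi-|t|$. Then*

$$
\Bigg|\sum_{\ell\in\eta+\mathbb Z,\ |\ell|\le S}g_{S,\tau}(\ell)e^{\imath t\ell}-\pi\,\mathcal I_0\big(S\sqrt{\tau^2-t^2}\big)\Bigg|<29.5 .
$$

*Proof.* Write $g=g_{S,\tau}$.

*The contour.* The interval $[2S,2S+1)$ contains two consecutive multiples of $1/2$. One of them, which we call $A$, satisfies

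$$
\cos\big(2\pi(\pm A-\eta)\big)=(-1)^{2A}\cos(2\pi\eta)\le0. \tag{6}
$$

Let $B:=\sqrt{A^2-S^2}$. Since $B^2\ge3A^2/4$ and $A\ge2$, we have $A\le2B$ and $A\le B^2$. For $0\le\phi\le2\pi$, put

$$
z:=A\cos\phi+\imath B\sin\phi,\qquad w:=B\cos\phi+\imath A\sin\phi,\qquad q:=e^{2\pi\imath(z-\eta)}.
$$

Then $z$ describes an ellipse, $w^2=z^2-S^2$ and $\mathrm dz=\imath w\,\mathrm d\phi$. For real $u$,

$$
uz+\tau w=\tfrac12(u+\tau)(A+B)e^{\imath\phi}+\tfrac12(u-\tau)(A-B)e^{-\imath\phi},
$$

so (5) gives

$$
\frac12\int_0^{2\pi}e^{\imath(uz+\tau w)}\,\mathrm d\phi=\pi\,\mathcal I_0\big(S\sqrt{\tau^2-u^2}\big). \tag{7}
$$

We check that $q$ stays away from $1$. Let $y:=2\pi B|\sin\phi|$. The distance from $A\cos\phi$ to the nearer of $\pm A$ is at most $A\sin^2\phi$, so (6) implies

$$
\cos(\arg q)\le2\pi A\sin^2\phi\le \frac{y^2}{2\pi}.
$$

One of $q$ and $1/q$ has modulus $e^{-y}$, and its real part is at most $y^2e^{-y}/(2\pi)\le2/(\pi e^2)<1/11$. Its distance from $1$ therefore exceeds $10/11$, which gives

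$$
\frac{|q|^s}{|q-1|}\le\frac{\max\{1,|q|\}}{|q-1|}\le1.1\qquad\text{for }0\le s\le1. \tag{8}
$$

*The residue theorem.* The function $1/(q-1)$ of $z$ has simple poles at the points $\ell\in\eta+\mathbb Z$, each with residue $1/(2\pi\imath)$. Since $g(z)\,\mathrm dz=\imath\sin(\tau w)\,\mathrm d\phi$ on the ellipse,

$$
\sum_{|\ell|<A}g(\ell)e^{\imath t\ell}=\oint\frac{g(z)e^{\imath tz}}{q-1}\,\mathrm dz=\frac12\int_0^{2\pi}\frac{e^{\imath(tz+\tau w)}}{q-1}\,\mathrm d\phi+\frac12\int_0^{2\pi}\frac{e^{\imath(tz-\tau w)}}{1-q}\,\mathrm d\phi .
$$

Denote the first term on the right by $R(t,\eta)$. In the second, write $1/(1-q)=1+1/(q^{-1}-1)$ and replace $\phi$ by $\phi+\pi$, which reverses the signs of $z$ and $w$. By (7) with $u=-t$,

$$
\sum_{|\ell|<A}g(\ell)e^{\imath t\ell}=\pi\,\mathcal I_0\big(S\sqrt{\tau^2-t^2}\big)+R(t,\eta)+R(-t,-\eta). \tag{9}
$$

*The remainders.* Because $\operatorname{Im}w=(A/B)\operatorname{Im}z$, we have on the whole ellipse

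$$
\big|e^{\imath(tz+\tau w)}\big|=|q|^s,\qquad s:=\frac{t+\tau A/B}{2\pi}.
$$

Here $0\le s\le2$, since $1\le A/B\le2$ and $|t|\le\tau\le2\pi-|t|$. If $s\le1$, then (8) gives $|R(t,\eta)|\le1.1\pi$. If $s>1$, we use

$$
\frac1{q-1}=\frac1q+\frac1{q(q-1)}.
$$

By (7), the first fraction contributes $e^{2\pi\imath\eta}\pi\,\mathcal I_0\big(S\sqrt{\tau^2-(t-2\pi)^2}\big)$ to $R(t,\eta)$. This has modulus at most $\pi$, because $|t-2\pi|\ge\tau$. The second fraction contributes at most $1.1\pi$ in modulus, by (8) with exponent $s-1$.

In both cases $|R(t,\eta)|\le2.1\pi$. The same bound holds for $R(-t,-\eta)$, as neither the hypotheses nor (6) depend on the signs of $t$ and $\eta$.

*The surplus terms.* It remains to remove from (9) the terms with $S<|\ell|<A$. For these, (3) gives $|g(\ell)|\le\min\{\tau,(\ell^2-S^2)^{-1/2}\}$. On each side of the origin, bound the innermost term by $\tau$ and compare the others with an integral. As $A\le3S$,

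$$
\sum_{S<|\ell|<A}|g(\ell)|\le2\tau+2\int_S^{3S}\frac{\mathrm dv}{\sqrt{v^2-S^2}}<4\pi+2\ln6 .
$$

The total error is thus less than $4.2\pi+4\pi+2\ln6=29.34\ldots$ ∎

We now deduce the error bound. The case $1<S\le15$ is [1, Theorem 2].

**Theorem 2.** *Assume (1), and let $S\ge1$ and $\boldsymbol x\in\mathbb C^{mn}$. Then*

$$
\left|\mathcal D[\boldsymbol x]\left(\Big(\frac{2\pi I}M-\sigma\Big)\cot\theta,\ \frac{2\pi I}M-\sigma\right)-D_{I,N_L,S}(\theta)\right|\le\frac{29.5\,\|\boldsymbol x\|_1}{\pi\,\mathcal I_0\big(S\sqrt{\tau_I^2-\varpi_I^2}\big)}.
$$

*Proof.* Put $u_j:=t_j^I-\varpi_I$. Since $t_j^I$ lies between $0$ and $2\varpi_I$, the assumptions (1) give

$$
|u_j|\le|\varpi_I|\le\frac{n-1}{n}(\pi+|\sigma|)<\pi .
$$

Hence $|u_j|<\pi<\tau_I<2\pi-|\varpi_I|\le2\pi-|u_j|$, and Theorem 1 applies with $t=u_j$ and $\tau=\tau_I$. Substituting $\ell=\eta-J$ in (4) yields

$$
D_{I,N_L,S}(\theta)=\sum_{j=0}^{n-1}X_{I,j}e^{-\imath\eta t_j^I}\,\frac{\sum_{\ell\in\eta+\mathbb Z,\,|\ell|\le S}g_{S,\tau_I}(\ell)e^{\imath u_j\ell}}{\pi\,\mathcal I_0\big(S\sqrt{\tau_I^2-u_j^2}\big)}.
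$$

By Theorem 1, and because $\mathcal I_0$ increases on $[0,\infty)$, each fraction differs from $1$ by at most $29.5/\big(\pi\,\mathcal I_0(S\sqrt{\tau_I^2-\varpi_I^2})\big)$. Subtract (2) and use $\sum_j|X_{I,j}|\le\|\boldsymbol x\|_1$. ∎

No upper limit on $S$ is needed because the size of the ellipse is proportional to $S$. The number of surplus terms grows with $S$, but their total modulus stays bounded.

The constant in Theorem 1 cannot be replaced by a quantity that tends to zero as $S$ grows. As $\eta$ decreases to $S$, the sum acquires in the end the extra term $g_{S,\tau}(S)e^{\imath tS}$, of modulus $\tau$. The supremum of the error over $\eta$ is therefore at least $\tau/2$. We have not tried to find the best constant.

## 3. Conclusions

The GALE error bound follows from one residue computation on an ellipse whose foci are the truncation points. On that curve the Bessel function arises as a constant term, and the exponential in the remainder has modulus equal to a fixed power of $|q|$. These two facts replace the exact reconstruction formula and the analysis of its tail. They also extend the bound from $1<S\le15$ to all real $S\ge1$.

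## Appendix A. The Fourier Transform of the Kaiser–Bessel Window

The formula for $\hat W_I(\omega):=\int_{\mathbb R}W_I(t)e^{-\imath\omega t}\,\mathrm dt$ is classical [2], and is used above only to identify the weights in (4). For integers $k,r\ge0$ and $p=k+r$, Euler's beta integral gives

$$
\int_{-\tau}^{\tau}\frac{(\tau^2-t^2)^k}{4^k(k!)^2}\,\frac{t^{2r}}{(2r)!}\,\mathrm dt=\binom pk\frac{2\tau^{2p+1}}{(2p+1)!}.
$$

Multiply by $S^{2k}(-\omega^2)^r$ and sum over $k$ and $r$. The series under the integral converges absolutely and uniformly, so the binomial theorem and (3) give

$$
\int_{-\tau}^{\tau}\mathcal I_0\big(S\sqrt{\tau^2-t^2}\big)\cos(\omega t)\,\mathrm dt=2g_{S,\tau}(\omega).
$$

Since $W_I$ is even, it follows that $\hat W_I=2g_{S,\tau_I}/\mathcal I_0(S\tau_I)$.
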